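\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NC}{\mathsf{NC}}

\begin{document}

\begin{frontmatter}

\title{Almost-Linear-Time Singular Witnesses for Square Non-SNS Sign Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A square sign pattern is sign-nonsingular (SNS) if no real matrix with those
signs is singular. For a non-SNS pattern of order $n$, Jiang, Gao, and Cai
compute in polynomial time an integer singular realization $B$ and a null
vector $z$, with entries of $O(n^2\log n)$ and $O(n^3\log n)$ bits. We find
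such a witness deterministically using one bipartite maximum matching
computation and $O(m+n\log n)$ further time, where $m$ is the number of
nonzero entries. Our vector $z$ has entries in $\{-1,0,1\}$, and
$|B_{ij}|\le n-1$. The product of these two magnitude bounds is optimal in the
worst case. Once the matching is given, a witness can also be computed in
$\NC$. In particular, an even directed cycle in a digraph with $n$ vertices and
$m$ arcs can be output, whenever one exists, in time $O(m+n\log n)$, and also
in $\NC$. The main step is a halving lemma: after logarithmically many
recognition calls, the search either reaches a Pfaffian graph, where it is
easy, or continues in a graph with half as many edges.
\end{abstract}

\begin{keyword}
sign-nonsingular matrix \sep singular realization \sep even directed cycle
\sep Pfaffian brace \sep search-to-decision reduction
\end{keyword}

\end{frontmatter}

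\section{Introduction}
\label{sec:introduction}

The qualitative class $\Q(A)$ of a sign pattern
$A\in\{-1,0,+1\}^{n\times n}$ consists of the real matrices $B$ with
$\sgn(B)=A$. If this class has no singular member, $A$ is called
\emph{sign-nonsingular} (SNS) \cite{KLM,BS}. Recognizing SNS patterns is
polynomial-time equivalent to P\'olya's permanent problem and to detecting even
directed cycles \cite{KLM,VY}. These problems were solved by Robertson,
Seymour, and Thomas, whose algorithm takes $O(n^3)$ time, and by McCuaig
\cite{RST,McCuaig}.

A negative answer is certified by a singular member of $\Q(A)$ and a null
vector. Jiang, Gao, and Cai \cite{JGC} recently showed how to compute an
integer certificate in polynomial time, as asked in Conjecture 14.12.4 of the
\emph{Handbook of Satisfiability} \cite{Handbook}. They extract an even cycle
with one recognition call per arc and then evaluate determinants of large
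integer matrices. The entries of their matrix have $O(n^2\log n)$ bits, and
those of their vector have $O(n^3\log n)$ bits.

Extraction is the obstacle to a fast algorithm. Even with a linear-time
recognition test, deleting arcs one at a time takes quadratic time and linearly
many adaptive rounds. We instead use binary search to find an SNS subgraph that
ceases to be SNS when one path is added. The structure theorem applies to this
subgraph. We show that fixing a bounded number of edges of the desired
determinant term breaks the subgraph into parts, each of which is Pfaffian or
has at most half of the edges. The search continues in only one part.

We use the word RAM, and matrices are represented by lists of their nonzero
entries.

\begin{theorem}
\label{thm:main}
Let $A\in\{-1,0,+1\}^{n\times n}$ have $m$ nonzero entries. Given $A$ and a
maximum matching of its bipartite support graph, a deterministic algorithm
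running in time $O(m+n\log n)$ either reports that $A$ is SNS or outputs
$B\in\Z^{n\times n}$ and a nonzero $z\in\{-1,0,1\}^n$ with
\[
  \sgn(B)=A,\qquad Bz=0,\qquad \max_{i,j}|B_{ij}|\le n-1 .
\]
With the same input, this task can also be solved in $\NC$.
\end{theorem}

A maximum matching can be computed deterministically in time $(n+m)^{1+o(1)}$
\cite{Flow}, so this is also the total sequential time when only $A$ is given.
For each $n\ge2$ there is a non-SNS pattern for which every integer witness has
$\max|B_{ij}|\cdot\max|z_j|\ge n-1$ (Proposition~\ref{prop:sharp}). For even
directed cycles no matching computation is needed
(Corollary~\ref{cor:even}).

\section{Relation to previous work}
\label{sec:relation}

The closest result is the theorem of \cite{JGC}. We retain its division into a
combinatorial stage and a numerical stage, and replace both. An algebraic route
to even cycles was opened by Bj\"orklund, Husfeldt, and Kaski \cite{BHK}. Along
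that route, Chen et al.\ \cite{Chen} evaluate the sum of the odd permutation
terms in characteristic two with $O(n^\omega)$ field operations, and find a
shortest even cycle in randomized time $\widetilde O(n^4)$. Our cycle need not
be shortest. V\'egh and von Stengel \cite{VvS} find oppositely signed perfect
matchings in near-linear time in Euler digraphs, where existence is automatic.

Our structural tools come from \cite{RST,McCuaig}. Trisectors, gluing along
$4$-cycles, and the sparsity of Pfaffian braces belong to that theory. The
reduction along tight cuts is due to Vazirani and Yannakakis and to Little and
Rendl \cite{VY,LR}. We prove the forms of these facts that we need. To compute
the decompositions in linear time we use Korhonen's lean tree decompositions
\cite{Korhonen} and dominator trees, the latter in the manner of algorithms for
directed $2$-connectivity \cite{GILP}. The ingredient that turns recognition
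into fast extraction is Lemma~\ref{lem:halving}.

The numerical stage rests on the classical description of singular patterns by
balanced sign vectors \cite{KLM,BS}; see also \cite[Theorem~4]{McCuaig}. We
choose the null vector first and fit the matrix to it, so no determinants are
evaluated.

\section{Determinant terms and decompositions}
\label{sec:terms}

\subsection{Terms and signings}

The support graph $G$ of $A$ has a vertex for each row and each column, and an
edge $ij$ of sign $s(ij)=A_{ij}$ for each nonzero entry. Its perfect matchings
are the nonzero determinant terms, and we give each the sign of its term. A
signing is \emph{mixed} if two perfect matchings have opposite signs, and
\emph{uniform} otherwise. The pattern is SNS exactly when $G$ has a perfect
matching and $s$ is uniform \cite{BS}. A bipartite graph is \emph{Pfaffian} if
it has some uniform signing; this is equivalent to having a Pfaffian
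orientation \cite{VY}. \emph{Switching} at a vertex negates the signs of its
edges and preserves uniformity.

Write $s(C)$ for the product of the signs on a cycle $C$. A cycle of length
$2\ell$ is \emph{reversing} if $s(C)=(-1)^\ell$. Suppose that matchings $L,L'$
cover the same vertices. Replacing $L$ by $L'$ in a perfect matching changes
its sign exactly when $L\triangle L'$ contains an odd number of reversing
cycles. The effect is thus independent of the rest of the matching. In
particular, a uniform signing stays uniform on every subgraph $H$ for which
$G-V(H)$ has a perfect matching.

For a perfect matching $M$, the digraph $D(G,M)$ has the edges of $M$ as its
vertices. The row and column of a vertex $v$ are denoted by $v^+$ and $v^-$,
and each edge $u^+v^-\notin M$ gives an arc $u\to v$. Directed cycles
correspond to $M$-alternating cycles. A signing is mixed if and only if one of
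these is reversing, so strong components may be treated separately. We call $G$
\emph{elementary} if $D(G,M)$ is strongly connected, or equivalently if $G$ is
connected and each edge lies in a perfect matching.

\begin{lemma}[Comparison]
\label{lem:compare}
Given $G$, $M$, a signing $s$, and a uniform signing $s_0$, one can find in
linear time an $M$-alternating cycle that is reversing for $s$, or conclude
that there is none.
\end{lemma}

\begin{proof}
Label the arc $u\to v$ by the product of the values of $ss_0$ on $u^+v^-$ and
$v^+v^-$. We need a directed cycle with label product $-1$. A strong component
contains one if and only if it contains a closed walk of product $-1$ through
any fixed root. Such a walk is found by searching the pairs (vertex, product so
far). Split it into cycles; one of them has product $-1$.
\end{proof}

\subsection{The structural black boxes}

Let $N(U)$ be the set of vertices outside $U$ with a neighbor in $U$. A
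bipartite graph with $\nu$ rows and $\nu$ columns is a \emph{brace} if
$|S|+|S'|\le\nu-2$ whenever $S$ is a nonempty set of rows, $S'$ is a nonempty
set of columns, and no edge joins them. Equivalently,
\begin{equation}
\label{eq:brace}
  |N(S)|\ge\min\{|S|+2,\nu\}
\end{equation}
for every nonempty set $S$ of rows, or for every nonempty set $S$ of columns.
These are the connected $2$-extendable bipartite graphs \cite[3.1]{RST}.
Condition \eqref{eq:brace} holds if $D(G,M)$ is \emph{strongly
$2$-connected}, by which we mean that it is strongly connected and remains so
when any one vertex is deleted.

A \emph{quad} $X$ consists of two rows and two columns, and $C_X$ denotes the
$4$-cycle on $X$. A \emph{trisector} of a brace $G$ is a quad $X$ such that
$G-X$ has at least three components. The trisum form of the structure theorem
gives the following.

\begin{theorem}[\cite{RST,McCuaig}]
\label{thm:rst}
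A Pfaffian brace without a trisector is planar or is the Heawood graph.
\end{theorem}

The Heawood graph has $14$ vertices, $21$ edges, and no $4$-cycle.

\begin{theorem}[Kasteleyn \cite{Kasteleyn}]
\label{thm:kasteleyn}
A plane bipartite graph with a perfect matching has a signing in which no cycle
enclosing an even number of vertices is reversing. Such a signing is uniform.
\end{theorem}

The signing is obtained by imposing one parity condition on each bounded face.
It can be found in linear time by working along a spanning tree of the dual.

In a tree decomposition $(T,\beta)$, the \emph{adhesion set} of a tree edge
$tt'$ is $\beta(t)\cap\beta(t')$. A \emph{separation} is a partition $(U,Y,U')$
of the vertices with no edge between $U$ and $U'$. The next statement follows
from the case $k=5$ of \cite[Theorem~1.2]{Korhonen}.

\begin{theorem}[Korhonen]
\label{thm:lean}
For any graph one can compute, in deterministic linear time, a tree
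decomposition whose adhesion sets have size at most four and which has the
following property. For every separation $(U,Y,U')$ with $|Y|\le4$, each bag
has at most four vertices in $U\cup Y$ or at most four in $U'\cup Y$.
\end{theorem}

We also use linear-time algorithms for dominator trees \cite{AHLT} and for
planarity testing and embedding \cite{HT}.

\subsection{Reduction to braces}

Let $G$ have equally many rows and columns. A \emph{shore} is a vertex set $S$
with one more row than columns whose columns have no neighbor outside $S$, or a
set with the transposed property. Its complement $\bar S$ is a shore, and every
perfect matching has exactly one edge leaving $S$. The graph $G/S$ is obtained
by contracting $S$ to one vertex of its majority type and merging parallel
edges. The preimage of a shore of $G/S$ is a shore of $G$. To \emph{split}
along $S$ is to replace $G$ by $G/S$ and $G/\bar S$.

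\begin{lemma}[Shores]
\label{lem:shore}
Let $S$ be a shore of $G$.
\begin{enumerate}
\item[(a)] Given uniform signings of $G/S$ and $G/\bar S$, sign each edge of
$G$ by the product of the signs of its images. This signing is uniform.
\item[(b)] If $G$ is elementary, so is $G/S$. If $G$ is elementary and
Pfaffian, so is $G/S$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry let $S$ have $p+1$ rows and $p$ columns. Number these first, and
give both contracted vertices the number $p+1$. A perfect matching $\pi$ of $G$
induces a permutation $\pi_1$ of $\{1,\dots,p+1\}$ in $G/\bar S$ and a
permutation $\pi_2$ of $\{p+1,p+2,\dots\}$ in $G/S$. We have $\pi=\pi_2\pi_1$,
which proves (a).

The first claim of (b) holds because perfect matchings map to perfect
matchings. For the second, take a uniform signing of $G$. For each edge $f$ at
the contracted vertex, choose a perfect matching $\pi$ of $G$ through a
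preimage of $f$. Give $f$ the sign of $\pi_1$ times the signs of the edges of
$\pi$ that meet $S$, and keep all other signs. By the factorization, every
perfect matching of $G/S$ now has the sign of a perfect matching of $G$.
\end{proof}

\begin{lemma}[Brace decomposition]
\label{lem:braces}
Given an elementary graph $G$ and a perfect matching, one can compute in linear
time a list of braces, of linear total size, with the following properties.
\begin{enumerate}
\item[(a)] Each listed brace $K$ has a strongly $2$-connected digraph. It
arises by contracting the classes of a partition of $V(G)$ into shores $S_x$,
$x\in V(K)$. For any one $K$, this partition is found in linear time.
\item[(b)] $G$ is Pfaffian if and only if all listed braces are. Uniform
signings of the braces yield one of $G$ in linear time.
\item[(c)] Given vertex weights in $[0,W]$ with sum at most $2W$, one can find
in linear time a listed brace all of whose shores $S_x$ have weight at most
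$W$.
\end{enumerate}
\end{lemma}

\begin{proof}
We split along shores in three rounds.

\emph{Round 1.} Choose a root $r$ of $D=D(G,M)$ and compute the dominator tree.
The set $V_v$ of descendants of $v$ consists of the vertices that cannot be
reached from $r$ without visiting $v$. Every arc entering $V_v$ ends at $v$.
Hence the rows and columns of $V_v$, with $v^-$ omitted, form a shore $S(v)$.
Splitting along these laminar shores leaves one piece for each $v$. Its digraph
$D_v$, rooted at $v$, is obtained by identifying $V_c$ with $c$ for each child
$c$ of $v$, and identifying everything outside $V_v$ with $v$. Loops and
repeated arcs are discarded.

Call an arc from a vertex to its parent \emph{upward}. The images of an arc
$a\to r$ are the upward arcs on the tree path from $a$ to $r$. Now consider
$a\to b$, where $b$ has parent $p$; then $a\in V_p$. If $a=p$, the only image
is $p\to b$. Otherwise let $c$ be the child of $p$ with $a\in V_c$, which can
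be read from the stack during a depth-first traversal of the tree. The images
are the upward arcs on the path from $a$ to $c$ and, if $c\ne b$, the arc
$c\to b$. One bottom-up pass marks all upward arcs that occur. Thus the pieces
have linear total size and are built in linear time.

\emph{Round 2.} Apply the same construction to the reverse of each $D_v$, with
root $v$, and restore the direction of the arcs.

\emph{Round 3.} Let $D'$ be a resulting piece with root $w$, and let
$C_1,\dots,C_p$ be the strong components of $D'-w$ in topological order. If
$p=0$, keep the piece. Otherwise $w^+$ together with the rows and columns of
$C_1\cup\dots\cup C_i$ is a shore for each $i$. Split along this chain. The
$i$th piece is obtained by identifying everything outside $C_i$ with $w$, and
each arc has at most two images.

Call a rooted digraph \emph{out-flat} if, for all distinct nonroot vertices
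$c,c'$, some path from the root to $c$ avoids $c'$. Define \emph{in-flat}
symmetrically. Each $D_v$ is out-flat: some path of $D$ from $r$ to $c$ avoids
$c'$, and it then avoids $V_{c'}$. In the same way, the pieces of Round~2 are
in-flat. They remain out-flat, since the set identified with $c'$ in that round
can be left only from $c'$, so a path to $c$ avoiding $c'$ never enters it.
Round~3 preserves both properties and makes the digraph minus its root strongly
connected. This proves (a).

The equivalence in (b) follows from Lemma~\ref{lem:shore}. To undo a round,
switch so that the matching edges of all pieces are positive, and sign each arc
by the product over its images. Products along upward paths take constant time
once the products from each vertex to the root are stored.

For (c), call a set heavy if its weight exceeds $W$. The complement of a heavy
set is not heavy. In Rounds~1 and~2, start at the root and move to a child $c$
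as long as $S(c)$ is heavy for some child. In Round~3, take the first $i$ whose
shore is heavy, or $i=p$ if there is none. In each case no vertex of the chosen
piece represents a heavy set, and we pass the accumulated weights to the next
round.
\end{proof}

\subsection{Trisectors}

Let $G$ be a brace. Suppose that $U\ne\emptyset$ and that some edge has both
ends outside $U\cup N(U)$. Then
\begin{equation}
\label{eq:small}
  |N(U)|\ge3,\quad\text{with equality only if }|U|=1 .
\end{equation}
Indeed, if $U$ contains only rows or only columns, then $|N(U)|\ge|U|+2$.
Otherwise, adding \eqref{eq:brace} for the rows and for the columns of $U$
gives $|N(U)|\ge4$.

By \eqref{eq:brace} and Hall's theorem, $G-X$ has a perfect matching for every
quad $X$. Hence a uniform signing has product $-1$ on every $4$-cycle. If $X$
is a trisector, each component $Q$ of $G-X$ contains an edge. So
\eqref{eq:small} applies to every nonempty subset of a component, and
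$N(Q)=X$.

\begin{lemma}[Gluing]
\label{lem:glue}
Let $H,H'$ have uniform signings $s,s'$. Let $C$ be a $4$-cycle of $H$ such
that $H-V(C)$ has a perfect matching, and suppose $H\cap H'=C-Z$ for some
$Z\subseteq V(C)$. If $Z=\emptyset$, assume $s'(C)=-1$. Then $s$ can be
switched at vertices of $C$ to agree with $s'$ on $C-Z$. Whenever they agree,
their union is a uniform signing of $(H-Z)\cup H'$.
\end{lemma}

\begin{proof}
The switching exists because $s(C)=-1$, and because $C-Z$ is a forest if
$Z\ne\emptyset$. Fix a perfect matching $M_Q$ on $Q=V(H)\setminus V(C)$. In a
perfect matching of $(H-Z)\cup H'$, the edges meeting $Q$ form a matching $L$
covering $Q\cup X'$, where $X'\subseteq V(C)\setminus Z$ has equally many rows
and columns. Let $L'$ consist of $M_Q$ and a perfect matching on $X'$ inside
$C$. Adding one perfect matching on $V(C)\setminus X'$ turns both $L$ and $L'$
into perfect matchings of $H$. Replacing $L$ by $L'$ therefore preserves the
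sign. The result is $M_Q$ together with a perfect matching of $H'$, and all
such matchings have the same sign.
\end{proof}

\begin{lemma}
\label{lem:basic}
Let $G$ be a brace and $X$ a quad.
\begin{enumerate}
\item[(a)] If $C_X\subseteq G$ and $U$ is a union of components of $G-X$, then
$G-U$ is a brace. It is Pfaffian if $G$ is.
\item[(b)] If $G$ is Pfaffian and $X$ is a trisector, then $G\cup C_X$ is a
Pfaffian brace.
\item[(c)] If $G\cup C_X$ is Pfaffian, no vertex outside $X$ has two neighbors
in $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A row set $S$ and a column set $S'$ of $G-U$ with no edge between them
cannot both meet $X$. If, say, $S$ avoids $X$, then its neighborhood in $G$
avoids $U\cup S'$, and \eqref{eq:brace} gives the required bound on $|S|+|S'|$.
The second claim holds because $G[U]$ has a perfect matching.

(b) Take a uniform signing of $G$, and fix a perfect matching $M_Q$ of each
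component $Q$ of $G-X$. Consider one component $Q$, and assign to the two rows
$x\in X$ distinct components $Q_x\ne Q$. Let $xy$ be an edge of $C_X$ missing
from $G$. A nonempty row set $S\subseteq Q_x$ has at least $|S|+1$ neighbors in
$Q_x\cup\{y\}$, and $x$ has a neighbor in $Q_x$. By Hall's theorem,
$G[Q_x\cup\{x,y\}]$ has a perfect matching $L_{xy}$. Sign $xy$ so that
replacing $M_{Q_x}+xy$ by $L_{xy}$ preserves signs. Complete any perfect
matching of $G[Q\cup X]\cup C_X$ by the fixed matchings of the other
components. At most two such replacements turn it into a perfect matching of
$G$. Hence $G[Q\cup X]\cup C_X$ is Pfaffian for every $Q$, and
Lemma~\ref{lem:glue} combines these graphs.

(c) Such a vertex would give a $K_{2,3}$ in the brace $G\cup C_X$. The sign
products of its three $4$-cycles multiply to $+1$, so they cannot all be $-1$.
\end{proof}

In particular, if $X$ is a trisector of a Pfaffian brace, each component of
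$G-X$ has at least four vertices.

\begin{lemma}[Crossing]
\label{lem:cross}
Let $X$ be a trisector of a Pfaffian brace $G$. Let $(U,Y,U')$ be a separation
with $|Y|\le4$ and $1\le|U\cap X|\le|U'\cap X|$. Then
$|U\cap X|=1<|U'\cap X|$ and $|U|\le2$. Moreover, $|Y\cap(Q\cup X)|\le2$ for
every component $Q$ of $G-X$.
\end{lemma}

\begin{proof}
Each $Q$ is connected and adjacent to all of $X$, so it meets $Y$. There are at
least three components. This gives the last claim, and shows that
$|Y\cap X|\le1$ and that at most one component has two vertices in $Y$.

Suppose $|U\cap X|=2$, and take $Q$ with $|Y\cap Q|=1$. Each of $U\cap Q$ and
$U'\cap Q$ has at most three neighbors. By \eqref{eq:small}, $|Q|\le3$, a
contradiction. Thus $U\cap X=\{x\}$ and $|U'\cap X|\ge2$. If $U\cap Q$ is
nonempty, its neighbors lie in $\{x\}\cup(Y\cap(Q\cup X))$. By
\eqref{eq:small} it is a single vertex with three neighbors. At most one of
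these is in $X$, so $|Y\cap Q|=2$. This happens for at most one $Q$.
\end{proof}

Apply the lemma with a second trisector as $Y$. Since components of $G-Y$ have
at least four vertices, any two trisectors of a Pfaffian brace satisfy
\begin{equation}
\label{eq:nested}
  X\setminus Y\text{ lies in one component of }G-Y .
\end{equation}

A \emph{trisector decomposition} of a brace $G$ is a tree decomposition all of
whose adhesion sets are trisectors. Let $G^\circ$ be $G$ with $C_X$ added for
each adhesion set $X$. The subgraphs of $G^\circ$ induced by the bags are the
\emph{parts}. The decomposition is \emph{complete} if, for every trisector $X$,
each bag meets at most one component of $G-X$.

\begin{lemma}[Planar parts]
\label{lem:parts}
Consider a trisector decomposition of a brace $G$.
\begin{enumerate}
\item[(a)] If all parts are planar, a uniform signing of $G$ can be found in
time linear in their total size.
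\item[(b)] Suppose that $G$ is Pfaffian and is not the Heawood graph, and that
the decomposition is complete. Then every part $H$ is planar, and $H-X$ has at
most one component for each adhesion set $X\subseteq V(H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(a), the union of the parts over any subtree is a
brace. For (a), sign each part by Theorem~\ref{thm:kasteleyn}. Attach the parts
one at a time by Lemma~\ref{lem:glue}, switching only in the new part.

For (b), \eqref{eq:nested} shows that adding edges inside one trisector does
not change the components left by another. By Lemma~\ref{lem:basic}, $G^\circ$
and its part $H$ are therefore Pfaffian braces. Let $Y\subseteq V(H)$ be an
adhesion set or a trisector of $H$. In both cases $H\cup C_Y$ is Pfaffian, so
no vertex of $H-Y$ has two neighbors in $Y$. Hence $C_X-Y$ has at most one
component for each adhesion set $X\subseteq V(H)$. Every component of
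$G^\circ-V(H)$ has all its neighbors in one such $X$. It follows that vertices
in different components of $H-Y$ lie in different components of $G-Y$.

Thus $Y$ is a trisector of $G$ in both cases, and by completeness $H-Y$ has at
most one component. In particular $H$ has no trisector. It equals $G$ or
contains a $4$-cycle, so Theorem~\ref{thm:rst} shows that it is planar.
\end{proof}

\subsection{Computing the decomposition}

\begin{lemma}
\label{lem:compute}
Given a brace $G$, one can compute in linear time a trisector decomposition and
its parts. If $G$ is Pfaffian, the decomposition is complete.
\end{lemma}

\begin{proof}
Compute $(T,\beta)$ by Theorem~\ref{thm:lean}. We first build a list of
trisectors that contains all of them when $G$ is Pfaffian.

\emph{Trisectors inside a bag.} Let the trisector $X$ lie in a bag. For a
component $Q$ of $G-X$, the nodes whose bags meet $Q$ form a subtree $T_Q$.
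Since $N(Q)=X$, the Helly property of subtrees gives a node $t_Q\in T_Q$ with
$X\subseteq\beta(t_Q)$. By Theorem~\ref{thm:lean}, a bag containing $X$ meets
at most one component, so the nodes $t_Q$ are distinct. All edges on the path
between two of them have adhesion set $X$, and no such edge lies in any $T_Q$.
Therefore, for $Q\ne Q'$,
\begin{equation}
\label{eq:visible}
  \text{an edge with adhesion set $X$ separates $T_Q$ from $T_{Q'}$.}
\end{equation}
Conversely, suppose that three bags properly contain a quad $X$. Any two of
them are separated by an edge with adhesion set $X$, so $X$ is a trisector. We
list all such quads by radix sorting the adhesion sets.

\emph{Other trisectors.} For a tree edge $tt'$, the vertices that occur on the
side of $t'$ but not in $\beta(t)$ form a \emph{branch} at $t$. Let $U_Y$ be
the union of the branches at $t$ with adhesion set $Y$. Form $G_t$ from $G$ by
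replacing each $U_Y$ of size more than eight by one dummy vertex adjacent to
all of $Y$. Each tree edge accounts for a bounded number of repeated vertices
and edges, so the graphs $G_t$ have linear total size. They are built in linear
time by radix sorting and by two passes over $T$ that record up to nine
vertices of each branch.

In each $G_t$, enumerate the connected sets $R$ with $|R|\le22$ whose
neighborhood is a quad without dummies. Vertices of such sets have degree at
most $25$, so this takes constant time per vertex. List $X$ if it is the
neighborhood of two such sets $R\ne R'$ and $G_t$ has a vertex outside
$R\cup R'\cup X$. Then $G_t-X$ has at least three components, and so does
$G-X$.

Suppose that $G$ is Pfaffian and that the trisector $X$ lies in no bag. We show
that $X$ is listed. Note first that at most two vertices can have all their
neighbors in a given set of at most four vertices: such vertices have degree at
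least three, so they are all rows or all columns, and \eqref{eq:brace} applies
with $\nu\ge8$.

Each tree edge defines a separation $(U,Y,U')$, where $Y$ is its adhesion set.
Direct the edge toward the side with more vertices of $X$. There are no ties,
by Lemma~\ref{lem:cross} and because $X\ne Y$. Let $t$ be a sink. By the same
lemma, each branch at $t$ that meets $X$ has at most two vertices, and its
adhesion set has at most two vertices in any set $Q\cup X$. A component $J$ of
any other branch lies in some $Q$ and has at least three neighbors, all in
$Q\cup X$. So that branch has a different adhesion set. Hence the sets $U_Y$
meeting $X$ have at most eight vertices in total, and none of them is replaced.

Now let $U_Y$ be replaced by a dummy. It has a component $J$ with at least two
vertices, say $J\subseteq Q$. By \eqref{eq:small}, $Y=N(J)\subseteq Q\cup X$. A
component of $U_Y$ outside $Q$ would have all its neighbors in
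$Y\cap X\ne X$. It would thus be a single vertex with three neighbors in $X$,
which is impossible. So $U_Y\cup Y\subseteq Q\cup X$. Consequently the images
of the components of $G-X$ are the components of $G_t-X$, and each has
neighborhood $X$.

By Theorem~\ref{thm:lean}, the set $W_Q=\beta(t)\cap(Q\cup X)$ has size at most
four for all but at most one $Q$. Such a component $Q$ has at most four
vertices in $\beta(t)$ and at most eight in branches meeting $X$. The rest of
$Q$ consists of components $J$ of other branches, with $N(J)\subseteq W_Q$. At
most two of these are single vertices. The others have $N(J)=W_Q$ and lie in
$U_{W_Q}$, whose image has at most eight vertices. Thus the image of $Q$ has at
most $22$ vertices, and $X$ is listed.

\emph{The decomposition.} Make every listed trisector a clique, obtaining a
graph $G^+$ of linear size. Apply Theorem~\ref{thm:lean} to $G^+$, and contract
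every tree edge whose adhesion set is not listed, merging the bags. This is a
trisector decomposition of $G$. If $G$ is Pfaffian, each trisector $X$ is a
clique of $G^+$ and so lies in a bag. By \eqref{eq:nested}, $G^+-X$ and $G-X$
have the same components. The proof of \eqref{eq:visible} now applies to $G^+$
and gives completeness.
\end{proof}

\begin{proposition}
\label{prop:test}
Given a signed bipartite graph and a perfect matching $M$, one can decide in
linear time whether the graph is Pfaffian and whether the signing is mixed. If
both hold, one can find a reversing $M$-alternating cycle in linear time.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:braces} to each strong component. Treat braces with at
most $14$ vertices exhaustively. For the others, apply Lemma~\ref{lem:compute}
and test the parts for planarity. By Lemma~\ref{lem:parts}, we obtain a uniform
signing or learn that the graph is not Pfaffian. In the first case use
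Lemma~\ref{lem:compare}. In the second, every signing is mixed.
\end{proof}

\section{Cycle extraction}
\label{sec:extraction}

Proposition~\ref{prop:test} produces no cycle when the graph is not Pfaffian.
We will reduce that case to a search in a Pfaffian graph with two vertices
deleted. Deleting vertices can destroy the Pfaffian property, and the next
lemma identifies deletions that do not.

\begin{lemma}[Pfaffian remainder]
\label{lem:remainder}
Let $F$ be elementary and Pfaffian. Let $K$ be one of its braces, with shores
$S_x$ and more than $14$ vertices, and let $P$ be a bag of a complete trisector
decomposition of $K$. Obtain $K'$ from $K$ by deleting a set $Z\subseteq P$ and
some components of $K-P$. If the subgraph $R$ of $F$ induced by
$\bigcup_{x\in V(K')}S_x$ has a perfect matching, then $R$ is Pfaffian.
\end{lemma}

\begin{proof}
Each component $Q$ of $K-P$ is a component of $K-X_Q$ for some adhesion set
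$X_Q\subseteq P$. The sets $S_x$ with $x\in V(K')$ are shores of $R$, so $K'$
has a perfect matching. Its edges meeting $Q$ cover equally many rows and
columns of $X_Q$. Replacing them by edges of $C_{X_Q}$, for each remaining $Q$,
gives a perfect matching of $H_0=K^\circ[P]-Z$.

By Lemma~\ref{lem:parts}(b), $K^\circ[P]$ has a plane embedding, and each
$C_{X_Q}$ has no vertex on one of its sides. If this cycle survives in $H_0$,
it therefore encloses an even number of vertices of $H_0$.
Theorem~\ref{thm:kasteleyn} gives a uniform signing of $H_0$ with product $-1$
on all surviving cycles $C_{X_Q}$. The graphs $K[Q\cup X_Q]\cup C_{X_Q}$ are
Pfaffian by Lemma~\ref{lem:basic}. Attach those with $Q\subseteq V(K')$ one at
a time by Lemma~\ref{lem:glue}, omitting the vertices of $Z$. The result
contains $K'$ as a spanning subgraph, so $K'$ is Pfaffian.

Finally, expand the shores one at a time. When $S_x$ is expanded, contracting
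its complement gives a spanning subgraph of $F/\bar S_x$, which is Pfaffian by
Lemma~\ref{lem:shore}(b). By Lemma~\ref{lem:shore}(a), each expansion is
Pfaffian.
\end{proof}

\begin{lemma}[Halving]
\label{lem:halving}
Let $G$ be a mixed signed graph with $\mu$ edges and a given perfect matching
$M$. In time $O(\mu\log\mu)$ one can find either a perfect matching opposite in
sign to $M$, or a mixed subgraph $G'$ with at most $\mu/2$ edges together with
perfect matchings of $G'$ and $G-V(G')$.
\end{lemma}

\begin{proof}
Call a vertex set \emph{light} if its degrees in $G$ sum to at most $\mu$.
Single vertices are light, and a light set spans at most $\mu/2$ edges.

\emph{Step 1: a critical path.} Choose a mixed strong component of $D(G,M)$, a
root $r$ in it, and a spanning tree directed toward $r$. Order the arcs of the
component by the distance from $r$ to their tails. Let $D_j$ consist of $r$,
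the first $j$ arcs, and the tree paths from their heads to $r$. The tail of the
$j$th arc lies in $D_{j-1}$. So every $D_j$ is strongly connected, and it
arises from $D_{j-1}$ by adding at most one path, possibly closed, that meets
$D_{j-1}$ only in its ends.

Let $G_j$ be the corresponding subgraph of $G$, including its edges from $M$.
By binary search with Proposition~\ref{prop:test}, find $j$ such that
$F=G_{j-1}$ is uniform and $G_j$ is mixed. Then $F$ is elementary, and $G_j$
consists of $F$ and an $M$-alternating path from a row $u$ to a column $v$ of
$F$. Every perfect matching of $F-u-v$ extends to one of $G$, using the edges
of this path that are not in $M$ and the edges of $M$ outside $G_j$. Call it
\emph{good} if the extension is opposite in sign to $M$. Since $F$ is uniform
and $G_j$ is mixed, a good matching exists. The good matchings are exactly the
perfect matchings of $F-u-v$ of one particular sign.

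\emph{Step 2: resolving a set of edges.} We maintain a spanning subgraph $H$ of
$F-u-v$ that has a good matching, together with some perfect matching of $H$.
Initially $H=F-u-v$, and its matching is obtained from $M$ by at most one
augmentation.

Let $\delta$ be a set of edges of which every perfect matching of $H$ uses at
most $c=O(1)$. For $\delta'\subseteq\delta$ we can test in linear time whether
$H-\delta'$ has a good matching. Indeed, at most $c$ augmentations find a
perfect matching of $H-\delta'$ if there is one, and the answer is then
positive exactly when that matching is good or $H-\delta'$ is mixed.

Consider the process that scans $\delta$ and deletes each edge whose deletion
leaves a good matching. The edges it keeps lie in every remaining good
matching, so there are at most $c$ of them. Each successive kept edge can be
located by binary search, so $O(\log\mu)$ tests simulate the process.
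Afterwards delete all other edges at the ends of the kept edges, and repair the
stored matching by $O(1)$ augmentations. We call this \emph{resolving}
$\delta$. A good matching survives, and each surviving edge of $\delta$ is a
component of $H$.

\emph{Step 3: isolating shores.} By Lemma~\ref{lem:braces}(c), find a brace $K$
of $F$ whose shores $S_x$ are all light. In a perfect matching of $H$, all
vertices of the minority type in $S_x\setminus\{u,v\}$ are matched inside
$S_x$. So exactly one matching edge leaves $S_x$ if $u,v\notin S_x$, and at
most two leave it otherwise. If $|V(K)|\le14$, resolve the set of all edges
between shores. Every component of $H$ is then light or a single edge, and we
go to Step~5.

Otherwise resolve the set of edges leaving the shores that contain $u$ or $v$.
Let $L$ be the set of surviving edges, so $|L|\le4$. Let $Z$ be the set of
$x\in V(K)$ such that $S_x$ contains $u$, $v$, or an end of an edge of $L$.
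Then $|Z|\le6$. If $x\in Z$ and $u,v\notin S_x$, the one matching edge leaving
$S_x$ is always in $L$, and we delete all other edges leaving $S_x$. Now only
edges of $L$ leave the shores indexed by $Z$.

\emph{Step 4: isolating components outside a bag.} The brace $K$ is Pfaffian,
so Lemma~\ref{lem:compute} gives a complete trisector decomposition. Write
$S_Q=\bigcup_{x\in Q}S_x$. Choose a bag $P$ such that $S_Q$ is light for every
component $Q$ of $K-P$. To find it, walk in the tree toward a branch that is
not light for as long as there is one; two disjoint sets cannot both fail to be
light.

Call $Q$ \emph{touched} if it meets $Z$. At most six components are touched.
Let $\delta$ consist of the edges of $H$ outside $L$ that leave $S_Q$ for a
touched $Q$. Such an edge ends in a shore $S_y$ with $y\in N_K(Q)\setminus Z$,
and $|N_K(Q)|=4$. Hence a perfect matching uses at most $24$ edges of $\delta$.
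Resolve $\delta$. Add to $Z$ each $y\in P$ whose shore contains an end of a
surviving edge of $\delta$, and delete the other edges leaving that shore, as
in Step~3.

Obtain $K'$ from $K$ by deleting $Z\cap P$ and the touched components, and let
$R$ be as in Lemma~\ref{lem:remainder}. No edge of $H$ leaves $V(R)$. So $R$
has a perfect matching and is Pfaffian, and every component of $H$ inside it is
Pfaffian too. Every other component of $H$ is a single edge, or lies in one
shore, or lies in $S_Q$ for a touched $Q$. In the last two cases it is light.

\emph{Step 5: choosing a component.} If the stored matching of $H$ is good,
output its extension. Otherwise $H$ is mixed, so it has a mixed component $G'$,
which is light or Pfaffian. If $G'$ is light, output it; the extension of the
stored matching supplies both required matchings. If $G'$ is Pfaffian,
Proposition~\ref{prop:test} finds a reversing alternating cycle in it.
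Exchanging along this cycle gives a good matching.
\end{proof}

\begin{lemma}[Sparsification]
\label{lem:sparse}
Given an elementary non-Pfaffian graph $G$ with $n$ rows and a perfect matching
$M$, one can find in linear time a non-Pfaffian spanning subgraph that contains
$M$ and has $O(n)$ edges.
\end{lemma}

\begin{proof}
A Pfaffian brace on $p\ge4$ vertices has at most $2p-4$ edges. This holds for
the Heawood graph and for planar parts, and gluing along a $4$-cycle preserves
it.

Find a non-Pfaffian brace $K$ of $G$, say on $p$ vertices. Its digraph has a
strongly $2$-connected spanning subdigraph with $O(p)$ arcs, which can be found
in linear time \cite{Georgiadis}. Add edges of $K$ to the corresponding brace
until it has more than $2p-4$ edges or equals $K$. The resulting brace $K_0$ is
not Pfaffian. Let $G_0$ consist of $M$, a spanning in-tree and a spanning
out-tree of $D(G,M)$ with a common root, and one preimage of each edge of
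$K_0$. Then $G_0$ is elementary, and contracting the shores $S_x$ gives a graph
containing $K_0$ as a spanning subgraph. By Lemma~\ref{lem:shore}(b), $G_0$ is
not Pfaffian.
\end{proof}

\section{Constructing a small singular realization}
\label{sec:construction}

A vector $z$ with entries in $\{-1,0,1\}$ is \emph{balanced} for a pattern $A$
if, in each row $i$, the products $A_{ij}z_j$ all vanish or include both signs.
For a matching $M$, draw an arc $j\to j'$ between distinct columns when $j$ is
matched to a row $i$ with $A_{ij'}\ne0$.

\begin{lemma}[Sign propagation]
\label{lem:propagate}
Let $A$ be a possibly rectangular pattern and $M$ a maximum matching. Let
$\mathcal C$ be a family of disjoint reversing $M$-alternating cycles, which is
empty unless $M$ covers all rows. Call a column a \emph{seed} if it is
unmatched or lies on a cycle of $\mathcal C$. In linear time one can find a
balanced vector whose support is the set of columns from which a seed is
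reachable.
\end{lemma}

\begin{proof}
For an arc $j\to j'$, where $j$ is matched to $i$, consider the equation
\begin{equation}
\label{eq:propagate}
  z_j=-A_{ij}A_{ij'}z_{j'} .
\end{equation}
Put $z_j=1$ on unmatched columns. On a cycle $C\in\mathcal C$ of length
$2\ell$, the factors in \eqref{eq:propagate} multiply to $(-1)^\ell s(C)=1$, so
the equations around $C$ have a solution in $\pm1$. Extend it by
\eqref{eq:propagate} along a shortest-path forest directed toward the seeds,
and put $z_j=0$ elsewhere.

Suppose that row $i$ has a nonzero entry in the support. If $i$ were unmatched,
all seeds would be unmatched columns, and a path to a seed would give an
augmenting path. So $i$ is matched to a column $j$. This column is in the
support, and \eqref{eq:propagate} gives both signs in row $i$.
\end{proof}

\begin{lemma}[Row balancing]
\label{lem:balance}
Let $A$ have $n\ge2$ columns and let $z$ be balanced. In linear time one can
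find an integer matrix $B$ with $\sgn(B)=A$, $Bz=0$, and $|B_{ij}|\le n-1$.
\end{lemma}

\begin{proof}
Suppose that row $i$ has $p$ positive and $q$ negative products $A_{ij}z_j$.
Give magnitude $q$ to the entries with positive product, magnitude $p$ to those
with negative product, and magnitude $1$ to the other nonzero entries. Either
$p=q=0$ or $1\le p,q\le n-1$, and $(Bz)_i=pq-qp=0$.
\end{proof}

\begin{proposition}
\label{prop:sharp}
For every $n\ge2$ there is a non-SNS pattern of order $n$ such that every
integer realization $B$ with a nonzero integer null vector $z$ satisfies
$\max|B_{ij}|\cdot\max|z_j|\ge n-1$.
\end{proposition}

\begin{proof}
Take a positive diagonal, $A_{1j}=A_{j1}=-1$ for $j\ge2$, and zeros elsewhere.
The all-ones vector is balanced, so $A$ is not SNS. If $Bz=0$, row $j\ge2$
forces $\sgn(z_j)=\sgn(z_1)$. Thus no coordinate vanishes, and the first row
gives $B_{11}|z_1|=\sum_{j\ge2}|B_{1j}||z_j|\ge n-1$.
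\end{proof}

\subsection{A worked example}

For comparison we use the pattern treated in \cite{JGC}, with the diagonal as
the matching. The $4$-cycle on the first two rows and columns is reversing and
gives $z_1=z_2=1$. The arc $3\to1$ gives $z_3=1$. Row balancing then yields
\[
 A=\begin{pmatrix}+&-&-\\-&+&-\\-&+&+\end{pmatrix},\qquad
 B=\begin{pmatrix}2&-1&-1\\-1&2&-1\\-2&1&1\end{pmatrix}.
\]
The witness in \cite{JGC} has entries up to $14$ and null vector
$(25,4,3)^{\mathsf T}$.

\section{Running time and proof of the main theorem}
\label{sec:complexity}

\begin{proposition}[Extraction]
\label{prop:extract}
Given a signed bipartite graph with $n$ rows, $m$ edges, and a perfect matching
$M$, one can find a reversing $M$-alternating cycle, or conclude that there is
none, in time $O(m+n\log n)$. The task is also in $\NC$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:test} we may assume that some strong component is not
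Pfaffian. Lemma~\ref{lem:sparse} reduces it to a subgraph with $O(n)$ edges
that is not Pfaffian, and hence is mixed. Apply Lemma~\ref{lem:halving}
repeatedly. The number of edges halves each time, so the total cost is
$O(n\log n)$. We end with two perfect matchings of opposite signs in a
subgraph, and we extend both by the matchings set aside along the way. One
extension is opposite in sign to $M$. Its symmetric difference with $M$
contains a reversing cycle.

For the parallel bound, omit the sparsification. There are $O(\log n)$
applications of Lemma~\ref{lem:halving}, each with $O(\log n)$ tests, so it
suffices to perform each subroutine in $\NC$. Strong components, dominators,
search trees, and single augmenting paths reduce to reachability and shortest
paths. Signs of matchings and products along tree paths are computed by pointer
jumping, and the choices of a light brace and a light bag can be made by
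examining all candidates. In Lemma~\ref{lem:compare}, take a shortest closed
walk of product $-1$, which is a cycle. Planar embedding is in $\NC$ \cite{RR}.
For Lemma~\ref{lem:parts}(a), solve the face conditions of all parts
simultaneously as a linear system over $\mathbb F_2$ \cite{Mulmuley}. Switching
preserves these conditions, so by Lemma~\ref{lem:glue} the system is solvable
and every solution is uniform.

It remains to replace Lemma~\ref{lem:compute}. List all trisectors of the brace
$G$ by testing every quad. If there are none, use a single bag. Otherwise let
$r$ be a vertex of a component that is smallest among the components of all
graphs $G-X$ with $X$ a trisector. Let $\mathcal L$ be the family of all such
components that avoid $r$.

Suppose that $G$ is Pfaffian, and let $X\ne Y$ be trisectors. By
\eqref{eq:nested}, some component $Q^*$ of $G-X$ contains $Y\setminus X$, and
some component $R^*$ of $G-Y$ contains $X\setminus Y$. Every other component of
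$G-X$ avoids $Y$ and is adjacent to $X\setminus Y$, so it lies in $R^*$.
Symmetrically, every other component of $G-Y$ lies in $Q^*\setminus Y$. By
minimality, $r$ therefore belongs to no trisector. It follows that
$r\in Q^*\cup R^*$, so $Q^*$ and $R^*$ are not both in $\mathcal L$. Hence any
two members of $\mathcal L$ are nested, or are disjoint with no edge between
them.

Order $\mathcal L\cup\{V(G)\}$ by inclusion. Give the node $Q$ the bag obtained
from $Q\cup N(Q)$ by removing its children. This is a tree decomposition in
which the edge above $Q$ has adhesion set $N(Q)$. The bags at and below $Q$ lie
in $Q\cup N(Q)$, and all other bags avoid $Q$. So it is a complete trisector
decomposition. If the construction does not yield a trisector decomposition, we
report that $G$ is not Pfaffian.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $n=1$ is immediate, so let $n\ge2$. If the given matching is not
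perfect, there is an unmatched column, and Lemma~\ref{lem:propagate} with
$\mathcal C=\emptyset$ gives a nonzero balanced vector. If it is perfect, apply
Proposition~\ref{prop:extract}. When there is no reversing alternating cycle,
the signing is uniform and $A$ is SNS. Otherwise the cycle and
Lemma~\ref{lem:propagate} give a nonzero balanced vector.
Lemma~\ref{lem:balance} then supplies $B$. These last two lemmas take linear
time. They are also in $\NC$, since they need only shortest paths, products
along tree paths, and counting.
\end{proof}

\section{Consequences}
\label{sec:consequences}

The first consequence concerns the search problem on which the construction of
\cite{JGC} rests.

\begin{corollary}[Even directed cycles]
\label{cor:even}
In a digraph with $n$ vertices and $m$ arcs, one can output a simple directed
cycle of even length, or conclude that there is none, in deterministic time
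$O(m+n\log n)$. This search problem is also in $\NC$.
\end{corollary}

\begin{proof}
Discard loops and repeated arcs, add the identity to the adjacency matrix, and
let $M$ be the diagonal. All signs are positive, so an alternating cycle is
reversing exactly when its directed cycle has even length. Apply
Proposition~\ref{prop:extract}.
\end{proof}

The balanced vectors of a clause--variable matrix are the balanced autarkies of
the clause-set. Maximal deficiency zero means that some matching covers all
clauses \cite{Handbook}. The polynomial bound recorded for this case in
\cite{JGC} improves as follows.

\begin{corollary}[Deficiency zero]
\label{cor:autarky}
Consider a clause-set of maximal deficiency zero with $n$ variables and $m$
literal occurrences. After one maximum matching computation, a balanced autarky
whose support contains the support of every balanced autarky can be found in
time $O(m+n\log n)$. It is a not-all-equal satisfying assignment whenever one
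exists.
\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:extract} to find a reversing cycle in every strong
component of the column digraph that has one. Apply Lemma~\ref{lem:propagate}
to these cycles. The columns outside the resulting support and their matched
rows form a square SNS submatrix, and those rows have no other nonzero entries.
Any balanced vector restricts to a balanced vector of this submatrix, and row
balancing shows that the restriction is zero. Finally, the not-all-equal
satisfying assignments are the balanced vectors of full support.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For square patterns, a singular witness with entries at most $n-1$ costs one
maximum matching and $O(m+n\log n)$ additional time. The logarithmic factor
comes only from the binary searches in Lemma~\ref{lem:halving}, and we do not
know whether it can be removed. The argument relies on the structure of
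Pfaffian braces and gives no bound for clause-sets of positive maximal
deficiency.

\end{document}
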